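# A Smoothed Khovanskii Theorem for Algorithm Configuration

Claude

*Autonomous unpublished manuscript*

## Abstract

The transition boundaries of kernel methods are often polynomials in $N$ exponentials $e^{\langle X_i,\theta\rangle}$, where $\theta\in\mathbb R^p$ is tuned and the exponents $X_i$ are data. Khovanskii's bound for $p$ such equations is exponential in $N^2$, and exponentially many real solutions do occur. We prove that perturbing the exponents makes the count polynomial for fixed $p$. Fix arbitrary real polynomials of degree at most $d$ in each variable. Then draw the entries of $X$ independently from $[-R,R]$ with densities at most $\kappa$. The expected number of nondegenerate solutions in all of $\mathbb R^p$ is at most $(2pd)^{O(p)}(\kappa R)^pN^{p+1}$. The polynomials may have exponentially many monomials, and no conditioning parameter appears. The order $N^{p+1}$ is attained for every fixed $p$. For one multi-affine equation the sharp rate is $\Theta(\kappa RN^2)$ when $2\le\kappa R\le2^{N/3}$. With an extra factor $K^p$, the same bound counts the cells and sign vectors of $K$ boundaries. For unimodal densities we also allow polynomial dependence on $\theta$, with $N^{2p+1}$ in place of $N^{p+1}$. As consequences, Gaussian-kernel graph learning with independently perturbed dissimilarities has polynomially many labelings in expectation for fixed $p$, and a discrete problem with $p$ perturbed linear objectives has $O(N^{p+1})$ expected extreme solutions for fixed $p,d,\kappa R$.

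## 1 Introduction

The loss of a parameterized algorithm on one instance typically splits into pieces. The number of pieces governs both generalization and the cost of enumerating the behaviors of the algorithm (Balcan et al., 2018, 2025). For exponential kernels, the pieces are separated by boundaries

$$P\big(e^{\langle X_1,\theta\rangle},\dots,e^{\langle X_N,\theta\rangle}\big)=0,\qquad\theta\in\mathbb R^p.\tag{1}$$

In graph-based semi-supervised learning, for example, $X_i$ holds the dissimilarities along edge $i$, and $P$ is a determinant that can have exponentially many monomials (Balcan and Sharma, 2021).

The general tool for (1) is the theorem of Khovanskii (1991). A system of $p$ equations of total degree at most $M$ in $\theta$ and $N$ exponentials has at most

$$2^{N(N-1)/2}M^p(pM+1)^N\tag{2}$$

nondegenerate real solutions. Exponential growth cannot be removed. Already for $p=1$, a multi-affine $P$ can produce $2^N-1$ roots.

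Randomness is the standard remedy. Balcan et al. (2026) asked what normalization gives root anti-concentration for Pfaffian boundaries with random coefficients. Dewasurendra (2026) gave an answer through coefficient flux, and Wang et al. (2026) through projective incidence. In both answers a normalized feature speed remains, and it must be bounded separately for each family. Moreover, the coefficients in (1) are usually fixed by the algorithm. The noisy measurements are the exponents.

We therefore let an adversary fix the coefficients and compute flux in the space of exponents. In this model, formal complexity and the noise level alone control the roots. Write $\phi=\kappa R$ for the product of the density bound and the support radius of the independent entries of $X$. Let every polynomial have degree at most $d$ in each variable.

Our results are the following.

- A system of $p$ equations of the form (1) has at most
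$$(2pd)^{Cp}\,\phi^p\,N^{p+1}$$
nondegenerate real solutions in expectation. This holds on all of $\mathbb R^p$, uniformly over the coefficients. An extra factor $K^p$ bounds the cells and sign vectors of $K$ boundaries.

- The exponent $p+1$ is exact for every fixed $p$, already for $d=1$ and iid uniform exponents. For $p=d=1$ and $2\le\phi\le2^{N/3}$, the worst expected count is $\Theta(\phi N^2)$.

- For unimodal densities, the full class covered by (2), with polynomial dependence on $\theta$, obeys the same bounds with $N^{2p+1}$.

- The harmonic classifier on a graph with $N$ edges and $K$ unlabeled nodes has $O_p((K\phi)^pN^{p+1})$ expected labelings. A binary problem with one arbitrary and $p$ perturbed linear objectives has $O_p(\phi^pN^{p+1})$ expected extreme solutions, where bounds on Pareto sets give order $N^{2p}$.

The local flux estimate is an application of the area formula. Estimates that charge a crossing to one random coordinate appear in Briquel and Bürgisser (2020) and Sharma (2026), and we claim no novelty for that principle. It gives $O(\phi Nd)$ roots per dyadic scale, and there are infinitely many scales. Our proof adds two steps. First, outside $O(Nd)$ scales the roots are controlled either by a polynomial of degree $Nd$ or by the records of a linear objective, which are counted as in Beier et al. (2007). Second, flux in the $p-1$ angular directions reduces a system to single equations in the radial direction.

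## 2 Exponent Flux

A random vector or matrix is *$(\kappa,R)$-smooth* if its entries are independent, lie in $[-R,R]$, and have densities at most $\kappa$. Put $\phi=\kappa R\ge1/2$. Replacing $(X,\theta)$ by $(X/R,R\theta)$ lets us take $R=1$ and $\kappa=\phi$ in the counting proofs.

A polynomial has *coordinate degree* $d\ge1$ if its degree in each variable is at most $d$. Polynomials are real and are fixed before the exponents are drawn. A solution of a square system is *nondegenerate* if the Jacobian is invertible there. The letter $C$ denotes universal constants.

It is useful to let a few coordinates enter linearly. A *feature map with $k$ linear coordinates* is a map $\omega:\mathbb R^N\to\mathbb R^N$ with $\omega_i(y)=y_i$ for $k$ indices and $\omega_i(y)=e^{y_i}$ for the others. Equation (1) is $P(\omega(X\theta))=0$ with $k=0$. The case $k>0$ is needed only for Theorem 6.

**Lemma 1 (Exponent flux).** *Let $P\ne0$ have coordinate degree $d$, and let $x\in\mathbb R^N$ be $(\kappa,R)$-smooth. For every feature map and $0<a<b$,*

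$$\mathbb E\,\#\{t\in[a,b]:P(\omega(tx))=0\}\le\phi Nd\log(b/a).\tag{3}$$

The exponent vectors with a root at $t$ form the dilate $W/t$ of the fixed hypersurface $W=\{P\circ\omega=0\}$. If $\nu$ is its unit normal, the dilate moves through the unit cube with normal speed at most $\|\nu\|_1/t$. Almost every axis-parallel line meets $W$ at most $d$ times. Each coordinate of $\nu$ therefore contributes flux at most $\phi d/t$, whatever the coefficients of $P$ are.

## 3 One Parameter at Every Scale

The right side of (3) diverges at zero and at infinity, and the coefficients can place roots at any scale. The total is nevertheless polynomial.

**Theorem 2 (One parameter).** *Let $P\ne0$ have coordinate degree $d$, let $\omega$ have $k$ linear coordinates, and let $x\in\mathbb R^N$ be $(\kappa,R)$-smooth. Then*

$$\mathbb E\,\#\{t\in\mathbb R:P(\omega(tx))=0\}\le C\phi N^2d^4(kd+1)^5.\tag{4}$$

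For $d=1$ and $k=0$, the theorem says that

$$\sum_{S\subseteq[N]}c_S\exp\Big(t\sum_{i\in S}x_i\Big)$$

has $O(\phi N^2)$ expected real roots for every nonzero choice of its $2^N$ coefficients. The order of quantifiers matters. Once $x$ is known, these exponentials almost surely form a Chebyshev system, and some choice of coefficients has $2^N-1$ roots.

The proof uses Lemma 1 on $\tau\le|t|\le1/\tau$, where $\tau=2^{-26Nd}$. For $|t|\le\tau$, Rouché's theorem compares the function with a polynomial of degree at most $Nd$. For $|t|\ge1/\tau$, the terms that compete with the dominant one have collinear exponent vectors. A differential operator of low order removes them, so Rolle's theorem leaves few roots per dominant term.

It remains to count the dominant terms. Given an ordered set $A\subseteq\{0,\dots,d\}^N$, call $a\in A$ a *record* if $\langle a,x\rangle>\langle b,x\rangle$ for every earlier $b$. Dominant terms are records when monomials are ordered by decreasing coefficient size.

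**Lemma 3 (Records; after Beier et al., 2007).** *For every fixed ordered set $A$ and $(\kappa,R)$-smooth $x$, the expected number of records is at most $C\phi N^2d^3$.*

This is the smoothed bound for bicriteria Pareto sets. The supplement includes a short proof.

## 4 Systems and Cells

Suppose the first coordinate of $\theta\ne0$ has the largest modulus. Then $\theta=t(1,s)$ with $s\in[-1,1]^{p-1}$, and $X\theta=t(x+Ys)$, where $x$ is the first column of $X$. Only the randomness of $x$ is needed on this cone.

**Proposition 4 (Cone bound).** *Let $1\le q\le p$, and let $\omega$ have at most $p$ linear coordinates. Let $Q=(Q_1,\dots,Q_q)$ have coordinate degree $d$, and put*

$$W=\{y\in\mathbb R^N:Q(\omega(y))=0,\ \operatorname{rank}DQ(\omega(y))=q\}.$$

*Fix $Y\in[-R,R]^{N\times(q-1)}$, and let $x$ be $(\kappa,R)$-smooth. Then*

$$\mathbb E\,\#\{(t,s):t\ne0,\ s\in[-1,1]^{q-1},\ t(x+Ys)\in W\}\le(2pd)^{Cp}\phi^qN^{q+1}.\tag{5}$$

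A Laplace expansion of the sweep Jacobian charges the angular motion to a set $J$ of $q-1$ coordinates. This costs order $(\phi N)^{q-1}$. Eliminating those coordinates from $Q=0$ leaves one polynomial of coordinate degree $(pd)^p$. Theorem 2 counts its roots along the ray and supplies the last factor $\phi N^2$.

For functions $h_1,\dots,h_K$ on $\mathbb R^p$, a *cell* is a connected component of the set where none of them vanishes. A *sign vector* is a value of $(\operatorname{sign}h_1,\dots,\operatorname{sign}h_K)$ in $\{-1,0,1\}^K$.

**Theorem 5 (Smoothed Khovanskii bound).** *Let $X\in\mathbb R^{N\times p}$ be $(\kappa,R)$-smooth, and let $\omega$ have at most $p$ linear coordinates. Let $h_j(\theta)=P_j(\omega(X\theta))$, where each $P_j$ has coordinate degree $d$.*

*(a) The expected number of nondegenerate solutions of $h_1=\dots=h_p=0$ in $\mathbb R^p$ is at most*

$$(2pd)^{Cp}\phi^pN^{p+1}.\tag{6}$$

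*(b) The expected numbers of cells and of sign vectors of $h_1,\dots,h_K$ are at most*

$$(2pd)^{Cp}(K\phi)^pN^{p+1}.\tag{7}$$

Part (a) follows by conditioning on $p-1$ columns, applying Proposition 4 with $q=p$ on each of the $p$ cones, and adding one for the origin. For (b), we charge each cell to a point of its closure with least $\ell_\infty$ norm. The equations for such a point involve $Y$ but not $x$, so Proposition 4 applies again.

Khovanskii's theorem also permits polynomial dependence on $\theta$. A density is *unimodal* if it is nondecreasing up to some point and nonincreasing afterward. Uniform and truncated Gaussian perturbations of an arbitrary matrix have this property.

**Theorem 6 (Polynomial dependence on the parameter).** *Let $X\in\mathbb R^{N\times p}$ be $(\kappa,R)$-smooth with unimodal densities. Let*

$$h_j(\theta)=P_j\big(\theta,e^{\langle X_1,\theta\rangle},\dots,e^{\langle X_N,\theta\rangle}\big),$$

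*where each $P_j$ has coordinate degree $d$ in all $p+N$ variables. Then both parts of Theorem 5 hold with $N^{2p+1}$ in place of $N^{p+1}$.*

A small random change of basis in parameter space preserves all the counts and turns $\theta$ into $p$ smooth linear coordinates. Unimodality lets us dominate the resulting law by twice a product law.

## 5 Sharpness and Extreme Solutions

**Theorem 7 (Lower bounds).** *Both statements concern equations (1) with $d=1$.*

*(a) Let $N\ge p$, and let $X$ have iid $\operatorname{Unif}[-1,1]$ entries. Some system of $p$ equations has at least $\lfloor N/p\rfloor^{p+1}/64$ nondegenerate solutions in expectation.*

*(b) Let $p=1$ and $2\le\phi\le2^{N/3}$. For some $(\phi,1)$-smooth law and some $P$, the expected number of simple roots is at least $\phi\lfloor N/3\rfloor^2/8$.*

The construction mirrors the upper bound. With $m=\lfloor N/p\rfloor$, there are $p-1$ equations that cut out $m^{p-1}$ lines through the origin. The remaining equation has widely separated coefficients. Its monomials dominate one at a time, which gives $\Omega(m^2)$ expected sign changes on each line.

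Widely separated coefficients also connect Theorem 5 to multiobjective optimization. Fix $A\subseteq\{0,\dots,d\}^N$ and an arbitrary objective $\ell:A\to\mathbb R$. Call $a\in A$ *extreme* if it is the unique maximizer of $\ell(a)+\langle X^\top a,\theta\rangle$ for some weights $\theta\in\mathbb R^p$.

**Corollary 8 (Extreme solutions).** *If $X$ is $(\kappa,R)$-smooth, the expected number of extreme solutions is at most $(2pd)^{Cp}\phi^pN^{p+1}$.*

Every extreme solution is Pareto-optimal for some orientation of the linear objectives. For binary problems, that route gives $O_p(N^{2p}\phi^{p(p+1)/2})$ in general (Moitra and O'Donnell, 2012) and $O_p(N^{2p}\phi^p)$ for unimodal densities (Brunsch and Röglin, 2015). Corollary 8 lowers the exponent of $N$ for this subset of the Pareto set whenever $p\ge2$.

## 6 Graph Learning and Online Regret

Fix a graph with $N$ edges and $K$ unlabeled nodes. Every other node has a label in $\{0,1\}$, and every component contains a labeled node. Give edge $e$ the weight $w_e=\exp(-\langle X_e,\theta\rangle)$, where $X_e$ lists $p$ dissimilarities. The classifier of Zhu et al. (2003) computes the harmonic extension of the labels and thresholds it at $1/2$.

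**Corollary 9 (Gaussian-kernel graphs).** *If $X$ is $(\kappa,R)$-smooth, the expected number of distinct labelings over $\theta\in\mathbb R^p$ is at most $(2p)^{Cp}(K\phi)^pN^{p+1}$. For $p=1$, the labeling changes at $O(K\phi N^2)$ parameter values in expectation.*

Indeed, each edge contributes $w_e$ times a matrix of rank at most one to the augmented matrix of the harmonic linear system. Every maximal minor is therefore multi-affine in $w$. The grounded Laplacian has positive determinant, so by Cramer's rule each label is determined by the sign of one multi-affine polynomial. Theorems 5 and 2, applied to $-X$, give the two claims. Descartes' rule gives only $\exp(O(n\log n))$ changes on $n$ nodes, which is the count used by Wang et al. (2026).

The cell bound also has an online consequence. For random losses $\ell_1,\dots,\ell_T$ on $\Theta\subset\mathbb R^p$, the dispersion function is

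$$f(T,\epsilon)=\mathbb E\max_{\|\theta-\theta'\|_2\le\epsilon}\#\{t:|\ell_t(\theta)-\ell_t(\theta')|>L\|\theta-\theta'\|_2\}.$$

For $[0,1]$-valued losses with full information, a domain of radius $D$, and an $r_0$-interior comparator, continuous exponential weights has expected regret

$$O\big(\sqrt{pT\log(D/r)}+f(T,r)+TLr\big)\tag{8}$$

for every $0<r\le r_0$ (Balcan et al., 2018, in the form stated by Dewasurendra, 2026).

**Corollary 10 (Dispersion and regret).** *Suppose each of $T$ independent rounds has $K$ boundaries (1), with fixed polynomials of coordinate degree $d$ and a $(\kappa,R)$-smooth exponent matrix. Suppose the loss is $L$-Lipschitz on each set of constant sign vector, and $\|\theta\|_\infty\ge\rho>0$ on $\Theta$. Put $\Xi=2pdKNT(1+\phi)$. Then*

$$f(T,\epsilon)\le\frac{2\sqrt p\,KNd\phi}{\rho}\,T\epsilon+C\sqrt{pT\log\Xi}.\tag{9}$$

*In the setting of (8), the expected regret is*

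$$O\Big(\sqrt{pT\log\big(\Xi\,(1+D/r_0+D/\rho+LD)\big)}\Big).$$

The polynomials may differ between rounds. Their coefficients do not enter, and the number of exponentials enters the regret only through its logarithm.

## 7 Related Work and Scope

Worst-case improvements of Khovanskii's bound for sparse systems include Bihan and Sottile (2007). Bickerton et al. (2026) study its sharpness for general Pfaffian chains and construct functions with exponentially many roots in the chain length. With Gaussian coefficients, sparse systems in fixed dimension have an expected root count polynomial in the number of monomials (Bürgisser et al., 2019; Bürgisser, 2023; Ergür et al., 2023). Here that number can be $(d+1)^N$, while only $Np$ quantities are random. Briquel and Bürgisser (2020) handle sums of products of sparse polynomials, again with random coefficients. Shiffman and Zelditch (2010) randomize supports together with coefficients and study complex zeros.

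The closest result in algorithm configuration is Theorem 3.3 of Sharma (2026). It bounds the expected number of changes of a power-mean linkage tree over all values of one exponent, for independent bounded-density distances. Its proof combines one-edge sensitivity with an integrable bound on the speed of the merge thresholds. That speed bound is specific to power means. Theorem 2 needs no such structure, and Theorem 5 allows several parameters. Our theorems do not subsume that result, because linkage has exponentially many potential comparisons.

Several ingredients are borrowed. The sweep viewpoint comes from Dewasurendra (2026). The record lower bounds adapt Beier and Vöcking (2004) and the copying construction of Brunsch et al. (2014). Turning dominant monomials into real solutions is Viro's method (Sturmfels, 1994). Counting cells through perturbed level sets and critical points follows Warren (1968).

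The model has limits. The entries of $X$ must be independent, so perturbed dissimilarities are covered but dissimilarities computed from perturbed points are not. Nested exponentials and general Pfaffian chains are not covered. We do not claim sharpness for the dependence on $d$, for the power of $\phi$ when $p\ge2$, or for the exponent in Theorem 6. The results count roots and cells and do not bound the time needed to find them.

## 8 Conclusion

Independent noise in the exponents replaces Khovanskii's exponential bound by a polynomial one, for arbitrary coefficients and on the whole parameter space. For polynomials in the exponentials alone, with $p$, $d$ and $\phi$ fixed, the worst expected count has exact order $N^{p+1}$. The radial direction contributes $N^2$, and each angular direction contributes $N$. For these boundaries, the number of pieces can be bounded from degrees and the noise level without any analysis of feature conditioning.

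## References

- Balcan, M.-F., Dick, T., and Vitercik, E. (2018). Dispersion for data-driven algorithm design, online learning, and private optimization. In *FOCS*, pages 603–614.
- Balcan, M.-F., Nguyen, A. T., and Sharma, D. (2025). Algorithm configuration for structured Pfaffian settings. *Transactions on Machine Learning Research*.
- Balcan, M.-F., Pegden, W., and Sharma, D. (2026). Invited open problem: Online optimization of piecewise-Lipschitz functions with applications to data-driven algorithm design. In *COLT*, pages 7111–7116.
- Balcan, M.-F. and Sharma, D. (2021). Data driven semi-supervised learning. In *NeurIPS*.
- Beier, R., Röglin, H., and Vöcking, B. (2007). The smoothed number of Pareto optimal solutions in bicriteria integer optimization. In *IPCO*.
- Beier, R. and Vöcking, B. (2004). Random knapsack in expected polynomial time. *Journal of Computer and System Sciences*, 69(3).
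- Bickerton, T., Harrison, J., Hornakova, O., Le-Mar, D., Natarajan, A., and Potter, N. (2026). Parameterwise sharpness of Khovanskii's Bézout-type bound for Pfaffian functions. *arXiv:2606.24373*.
- Bihan, F. and Sottile, F. (2007). New fewnomial upper bounds from Gale dual polynomial systems. *Moscow Mathematical Journal*, 7(3).
- Briquel, I. and Bürgisser, P. (2020). The real tau-conjecture is true on average. *Random Structures and Algorithms*, 57(2):279–303.
- Brunsch, T., Goyal, N., Rademacher, L., and Röglin, H. (2014). Lower bounds for the average and smoothed number of Pareto-optima. *Theory of Computing*, 10.
- Brunsch, T. and Röglin, H. (2015). Improved smoothed analysis of multiobjective optimization. *Journal of the ACM*, 62(1).
- Bürgisser, P. (2023). Real zeros of mixed random fewnomial systems. *arXiv:2301.00273*.
- Bürgisser, P., Ergür, A. A., and Tonelli-Cueto, J. (2019). On the number of real zeros of random fewnomials. *SIAM Journal on Applied Algebra and Geometry*, 3(4):721–732.
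- Dewasurendra, P. (2026). Sharp root anti-concentration for online algorithm configuration. Manuscript.
- Ergür, A. A., Telek, M. L., and Tonelli-Cueto, J. (2023). On the number of real zeros of random sparse polynomial systems. *arXiv:2306.06784*.
- Khovanskii, A. G. (1991). *Fewnomials*. American Mathematical Society.
- Moitra, A. and O'Donnell, R. (2012). Pareto optimal solutions for smoothed analysts. *SIAM Journal on Computing*, 41(5).
- Sharma, D. (2026). Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. *arXiv:2611.41887*.
- Shiffman, B. and Zelditch, S. (2010). Random complex fewnomials, I. *arXiv:1011.3492*.
- Sturmfels, B. (1994). Viro's theorem for complete intersections. *Annali della Scuola Normale Superiore di Pisa*, 21(3).
- Wang, Z., Miao, Y., Hu, Y., and Liu, H. (2026). Sharp root anti-concentration via projective incidence and ordered root laws. *arXiv:2608.01670*.
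- Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133.
- Wilkie, A. J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the American Mathematical Society*, 9(4).
- Zhu, X., Ghahramani, Z., and Lafferty, J. (2003). Semi-supervised learning using Gaussian fields and harmonic functions. In *ICML*.

## A Guide to the Supplement

Appendix B proves Lemmas 1 and 3, and Appendix C proves Theorem 2. Appendix D proves Proposition 4 and Theorem 5(b). Appendices E, F and G prove Theorem 6, Theorem 7, and Corollaries 8 and 10.

Besides the area formula and the theorems of Sard and Rouché, we use three standard facts.

- **Rolle.** Let $\mathcal L$ be a product of $\nu$ operators $\partial_t-\mu$ with real $\mu$. If $\mathcal LF$ has no zero on an interval, then $F$ has at most $\nu$ zeros there. In particular, a nonzero sum of $M$ terms $c(t)e^{\mu t}$ with $\deg c\le m$ has fewer than $(m+1)M$ real zeros.
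- **Bézout.** A system of $q$ equations of total degree at most $M$ in $q$ complex unknowns has at most $M^q$ isolated solutions.
- **Parametric transversality.** If $0$ is a regular value of a smooth map $G(z,\xi)$, then it is a regular value of $G(\cdot,\xi)$ for almost every $\xi$.

All the counts below are Borel functions of the exponents and coefficients, since they arise from families definable in the o-minimal real exponential field (Wilkie, 1996).

## B Flux and Records

*Proof of Lemma 1.* Take $R=1$, and let $f=\prod_if_i$ be the density of $x$. The map $\omega$ is a diffeomorphism onto an open semialgebraic set. Hence $\{P\circ\omega=0\}$ is a finite disjoint union of manifolds of dimension at most $N-1$.

Roots correspond to preimages of $x$ under $\Psi(y,t)=y/t$, with $y$ in this zero set. Strata of dimension below $N-1$ have null image. Let $W$ be the union of the others, with unit normal $\nu$. The Jacobian of $\Psi$ on $W\times[a,b]$ is $t^{-N-1}|\langle\nu,y\rangle|$. Also $|y_i|\le t$ wherever $f(y/t)>0$. By the area formula, the expected count is at most

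$$\int_a^bt^{-N}\sum_{i=1}^N\int_W|\nu_i|\,f(y/t)\,d\mathcal H^{N-1}(y)\,dt.$$

The factor $|\nu_i|$ is the Jacobian of the projection of $W$ that deletes coordinate $i$. Almost every fiber of this projection has at most $d$ points. Bounding $f_i$ by $\phi$ and integrating the other densities bounds the inner integral by $d\phi t^{N-1}$. This proves (3). $\square$

*Proof of Lemma 3.* Take $R=1$. Let $a$ be a record other than the first, and let $b$ be the preceding record. Then $b$ has the largest value among all elements before $a$. Choose $i$ with $a_i\ne b_i$, and give $a$ the type $(i,v,v')=(i,a_i,b_i)$.

Fix a type and condition on all coordinates except $x_i$. Put $m(c)=\sum_{l\ne i}c_lx_l$ and $A_v=\{c\in A:c_i=v\}$. Let $a^1,a^2,\dots$ be the records of $m$ within $A_v$. A record of this type must be some $a^j$. In that case $m(b)$ equals $\beta_j$, the maximum of $m$ over the elements of $A_{v'}$ before $a^j$. Neither $a^j$ nor $\beta_j$ depends on $x_i$. For $j\ge2$, comparing $b$ with $a^{j-1}$ and $a^j$ gives

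$$m(a^{j-1})\le\beta_j+(v'-v)x_i<m(a^j).$$

This has probability at most $\phi\,(m(a^j)-m(a^{j-1}))$. The sum over $j$ telescopes to at most $\phi Nd$. Adding one for $j=1$ and summing over the $Nd(d+1)$ types bounds the expected number of records by

$$1+Nd(d+1)(1+\phi Nd)\le C\phi N^2d^3.\qquad\square$$

## C The One-Parameter Theorem

Take $R=1$, and put

$$F(t)=P(\omega(tx)),\qquad n=Nd,\qquad m=kd,\qquad B=2^n,\qquad\tau=B^{-26}.$$

Then $B\ge2$, $n+1\le B$, and $(m+1)(d+1)^{N-k}\le(d+1)^N\le B$. Almost surely $F(1)\ne0$, so by Rolle $F$ has fewer than $B$ real zeros. We may therefore assume $\phi\le B$. An event of probability $O(1/B)$ contributes $O(1)$ to the expected count.

### C.1 Small parameters

**Lemma 11.** *With probability at least $1-1/B$, the function $F$ has at most $n$ zeros in $[-\tau,\tau]$.*

*Proof.* Expand $P$ around $\omega(0)$ into homogeneous components $Q_0,\dots,Q_n$. Each has coordinate degree $d$. For complex $|t|\le1$, we have $\omega(tx)-\omega(0)=t(x+h(t))$ with $|h_i(t)|\le|t|$. Hence

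$$F(t)=\sum_jt^jQ_j(x+h(t)).$$

We compare $F$ with $q(t)=\sum_jt^jQ_j(x)$, which is almost surely nonzero.

Let $Q\ne0$ have degree at most $d$ in $x_i$, and condition on the other coordinates. Almost surely $\partial_iQ/Q$ is a sum of at most $d$ terms $1/(x_i-\zeta)$. If its modulus exceeds $\lambda$, then $x_i$ is within $d/\lambda$ of some $\zeta$. Thus

$$\mathbb P\{|\partial_iQ(x)|>\lambda|Q(x)|\}\le2d^2\phi/\lambda.$$

Apply this with $\lambda=B^8$ to every $i$ and every nonzero derivative $\partial^\alpha Q_j$. There are at most $B^3$ choices, so the total failure probability is at most $2B^6/\lambda\le1/B$. Outside that event, $|\partial^\alpha Q_j(x)|\le\lambda^{|\alpha|}|Q_j(x)|$ for all $\alpha$ and $j$. Taylor's formula gives

$$|Q_j(x+h)-Q_j(x)|\le(e^{\lambda\|h\|_1}-1)|Q_j(x)|.$$

For $|t|\le2\tau$ we have $\lambda\|h(t)\|_1\le B^{-16}$, and therefore

$$|F(t)-q(t)|\le B^{-15}\sum_j|Q_j(x)||t|^j.\tag{10}$$

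Let $\zeta_l$ be the roots of $q$. On the circle $|t|=r$,

$$\frac{\sum_j|Q_j(x)|r^j}{|q(t)|}\le\prod_l\frac{r+|\zeta_l|}{\big|r-|\zeta_l|\big|}.$$

For $r\in(\tau,2\tau)$, each factor is at most $1+4\tau/\big|r-|\zeta_l|\big|$. The average of its logarithm over this range is at most

$$2\int_0^{1/2}\log(1+4/u)\,du<5\log2.$$

So for some $r\in(\tau,2\tau)$ the product is at most $2^{5n}=B^5$. By (10), $|F-q|<|q|$ on that circle. Rouché's theorem leaves at most $\deg q\le n$ zeros inside. $\square$

### C.2 Large parameters

**Lemma 12.** *The expected number of zeros of $F$ in $[1/\tau,\infty)$ is at most $C\phi N^2d^4(m+1)^5$.*

*Proof.* Condition on the linear coordinates, and let $x$ now denote the remaining ones. Write

$$F(t)=\sum_ac_a(t)e^{\mu_at},\qquad\mu_a=\langle a,x\rangle,\qquad c_a(t)=\sum_{j=0}^mc_{j,a}t^j,$$

where $a\in\{0,\dots,d\}^{N-k}$ and the $c_{j,a}$ are fixed. Omitting zero coefficients, define

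$$h_{j,a}(t)=\log|c_{j,a}|+\mu_at,\qquad H_j=\max_ah_{j,a}.$$

Put $\gamma=B^{-5}$ and $\eta=B^{-11}$. Call $(j,a)$ *active* at $t>0$ if $h_{j,a}(t)\ge H_j(t)-\eta t$.

**Step 1: separation.** With probability at least $1-2/B$, both of the following hold.

1. $|\mu_a-\mu_b|\ge\gamma$ for all $a\ne b$.
2. For every $j$ and $t>0$, the vectors $a$ with $(j,a)$ active at $t$ are collinear. In particular, there are at most $d+1$ of them.

The first fails with probability at most $2\gamma\phi B^2\le1/B$.

For the second, fix $j$ and noncollinear $a,b,b'$. Put $u=b-a$ and $v=b'-a$. If all three are active at $t$, then $(\langle u,x\rangle,\langle v,x\rangle)$ is within $\eta$, in each coordinate, of $1/t$ times a fixed vector. Let $(\alpha,\beta)$ be a unit vector orthogonal to that fixed vector. Then

$$|\langle\alpha u+\beta v,x\rangle|\le\sqrt2\,\eta,$$

a condition that does not involve $t$. Some $2\times2$ submatrix of $[u,v]$ has a nonzero integer determinant and norm at most $2d$. Hence some coordinate of $\alpha u+\beta v$ has modulus at least $1/(2\sqrt2d)$, and the condition has probability at most $8d\phi\eta$. A union bound over at most $B^4$ choices gives $8B^6\eta\le1/B$.

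Assume both properties from now on.

**Step 2: intervals with few competitors.** Cut $[1/\tau,\infty)$ at the breakpoints of all the $H_j$. Order the vectors $a$ by decreasing $|c_{j,a}|$. Every affine piece of $H_j$ on $t>0$ then comes from a record. By Lemma 3, the expected number of intervals is at most $C(m+1)\phi N^2d^3$.

Fix one closed interval $I$, on which $H_j=h_{j,a_j}$ for each $j$. Let $S$ be the set of $b$ such that some $(j,b)$ is active somewhere in $I$. The function $H_j-h_{j,b}-\eta t$ is affine on $I$. If $I$ is unbounded and $b\ne a_j$, its slope is at least $\gamma-\eta>0$. So a pair that is active in $I$ is active at an endpoint of $I$. Therefore

$$|S|\le2(d+1)(m+1).$$

Put $\Gamma=B^4$. The difference of two of the functions $H_j(t)+j\log(\Gamma t)$ is strictly convex or strictly concave on $I$, so it has at most two zeros. Thus $I$ splits into at most $(m+1)^2$ subintervals, on each of which one index $j_*$ maximizes these functions. Fix a subinterval. Write $a_*=a_{j_*}\in S$, $\mu_*=\mu_{a_*}$, and $h_*=H_{j_*}$. On the subinterval,

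$$(\Gamma t)^je^{H_j(t)}\le(\Gamma t)^{j_*}e^{h_*(t)}\quad\text{for all }j.\tag{11}$$

**Step 3: removing the competitors.** Let

$$\mathcal L=(\partial_t-\mu_*)^{j_*}\prod_{b\in S\setminus\{a_*\}}(\partial_t-\mu_b)^{m+1}.$$

Its order $\nu$ is at most $2(d+1)(m+1)^2\le B^4$. It annihilates the terms of $F$ with $b\in S\setminus\{a_*\}$. We show that $\mathcal LF(t)\ne0$ at every $t$ in the subinterval. Fix such a $t$. For a polynomial $c$ of degree at most $m$, put $\|c\|=\sum_j|c_j|t^j$. Then $|c(t)|\le\|c\|$ and $\|c'\|\le(m/t)\|c\|$.

The term $a_*$ is sent to

$$e^{\mu_*t}\prod_{b\in S\setminus\{a_*\}}(\partial_t+\mu_*-\mu_b)^{m+1}\,c_{a_*}^{(j_*)}.$$

Write $c_{a_*}^{(j_*)}=j_*!\,c_{j_*,a_*}(1+g)$. By (11), $\|g\|\le\sum_{i\ge1}(m/\Gamma)^i\le1/7$. Each remaining factor has the form $\delta(1+\partial_t/\delta)$ with $|\delta|\ge\gamma$. The operators $1+\partial_t/\delta$ fix constants. Together they multiply $\|g\|$ by at most $(1+m/(\gamma t))^\nu\le e$, because $m\nu/\gamma\le B^{10}\le t$. Since $e/7<1/2$, this term has modulus at least

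$$\tfrac12B^{-5\nu}e^{h_*(t)}.\tag{12}$$

For $b\notin S$, no pair $(j,b)$ is active. By (11),

$$\|c_b\|e^{\mu_bt}\le e^{-\eta t}\sum_jt^je^{H_j(t)}\le B(\Gamma t)^me^{-\eta t}e^{h_*(t)}.$$

Frequencies differ by at most $n$, so each first-order factor of $\mathcal L$ multiplies this bound by at most $n+m/t\le B$. All terms outside $S$ together contribute at most

$$B^{\nu+2}(\Gamma t)^me^{-\eta t}e^{h_*(t)}.\tag{13}$$

Now (12) exceeds (13) provided

$$\eta t>(6\nu+3+4m)\log B+m\log t.$$

The right side is at most $7B^5+B\sqrt t$. For $t\ge B^{26}$, the left side is at least $B^2\sqrt t\ge B^{14}+B\sqrt t$. So $\mathcal LF$ has no zero on the subinterval, and by Rolle $F$ has at most $\nu$ zeros there.

Multiplying the bounds for the intervals, the subintervals and $\nu$ proves the lemma. $\square$

*Proof of Theorem 2.* Lemma 1 bounds the expected count on $[\tau,1/\tau]$ by $52\phi n^2\log2$. Lemma 12 covers $[1/\tau,\infty)$. Replacing $x$ by $-x$ covers $t\le-\tau$. Lemma 11 bounds the expected count on $[-\tau,\tau]$ by $n+1$. The sum obeys (4). $\square$

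## D Angular Flux and Cells

### D.1 The cone bound

*Proof of Proposition 4.* Take $R=1$ and assume $W\ne\emptyset$. Then $W$ is a manifold of dimension $N-q$. On $M=W\times(\mathbb R\setminus\{0\})$, put $\Psi(y,t)=y/t$. The pairs counted in (5) correspond to preimages of $x$ under

$$\Phi(y,t,s)=\Psi(y,t)-Ys,$$

whose domain $M\times[-1,1]^{q-1}$ has dimension $N$.

**Step 1: charging the angular motion.** Laplace expansion bounds the Jacobian of $\Phi$ by

$$\sum_{|J|=q-1}|\det Y_J|\,|\det D\Psi_{J^c}|,$$

where subscripts select rows. Apply the area formula to $\Phi$ against the density of $x$. In the term $J$, bound the densities of the coordinates in $J$ by $\phi$. Then apply the area formula to $\Psi_{J^c}:M\to\mathbb R^{J^c}$. The expected count is at most

$$\phi^{q-1}\sum_J|\det Y_J|\int_{[-1,1]^{q-1}}\mathbb E\,n_J\big((x+Ys)_{J^c}\big)\,ds,\tag{14}$$

where $n_J(c)$ counts the preimages of $c$ at which $D\Psi_{J^c}$ is invertible.

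At such a preimage $(y,t)$, we have $y_{J^c}=tc$, and no nonzero tangent vector of $W$ is supported on $J$. Hence $w=\omega(y)$ lies in

$$V=\{w\in\mathbb C^N:Q=0,\ \operatorname{rank}DQ=q,\ \operatorname{rank}\partial Q/\partial w_J=q-1\}.$$

We may assume $V\ne\emptyset$.

**Step 2: elimination.** The set $V$ is Zariski open in $\{Q=0\}$ and is smooth of pure dimension $N-q$. Let $\pi(w)=w_{J^c}$ and $\Delta=(pd)^p$. Every point of $V$ in a fiber of $\pi$ is a nondegenerate solution, in $w_J$, of some $q-1$ of the equations. By Bézout, each fiber contains at most $p(pd)^{p-1}\le\Delta$ points of $V$.

The Zariski closure of $\pi(V)$ therefore has pure dimension $N-q$ and is a hypersurface in $\mathbb C^{J^c}$. Let $H$ be its squarefree equation. We claim that $H$ has coordinate degree $\Delta$.

Fix $i\notin J$. The points of the hypersurface outside $\pi(V)$ lie in a set of codimension at least two in $\mathbb C^{J^c}$. So a generic line parallel to axis $i$ meets the hypersurface in $\deg_iH$ distinct points, all in $\pi(V)$. Lift each of them to $V$. The lifts solve $Q=0$ in the $q$ unknowns $w_{J\cup\{i\}}$, with the other coordinates fixed. They are isolated solutions, since $V$ is open in $\{Q=0\}$ and has finitely many points over the line. Bézout gives $\deg_iH\le(qd)^q\le\Delta$.

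Replace $H$ by its real or imaginary part, whichever is nonzero. It still vanishes at the real points of $\pi(V)$. Since $\omega$ is injective,

$$n_J(c)\le\Delta\cdot\#\{t\in\mathbb R:H(\omega_{J^c}(tc))=0\}.$$

**Step 3: the radial count.** For fixed $s$, the vector $(x+Ys)_{J^c}$ is $(\phi,p)$-smooth, and $H$ does not depend on it. Theorem 2 gives

$$\mathbb E\,n_J\big((x+Ys)_{J^c}\big)\le Cp\phi N^2\Delta^5(p\Delta+1)^5.$$

Also $\sum_J|\det Y_J|\le\binom N{q-1}(q-1)!\le N^{q-1}$. Substitution in (14) proves (5). $\square$

### D.2 Cells and sign vectors

*Proof of Theorem 5(b).* **Step 1: regular boundaries.** Replace $P_1,\dots,P_K$ by the $2K$ polynomials $P_j\pm\epsilon_j$. By Sard's theorem, for almost every $\epsilon\in(0,\infty)^K$, zero is a regular value of every subfamily and no member vanishes at $\omega(0)$. Fix a deterministic sequence of such $\epsilon$ tending to zero.

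For a given $X$, take finitely many points that have distinct sign vectors, or that lie in distinct cells. Once each $\epsilon_j$ is below all the nonzero values of $|h_j|$ at these points, the points lie in distinct cells of the new family. By Fatou's lemma, it suffices to bound the expected number of cells of the new family uniformly in $\epsilon$.

For nonempty $I\subseteq[p]$ and signs $\sigma\in\{\pm1\}^I$, define the subspace

$$E=\{\theta:\theta_j=\sigma_jt\text{ for all }j\in I,\text{ for some }t\in\mathbb R\}.$$

The map $(X,\theta)\mapsto X\theta$ is a submersion for $\theta\in E\setminus\{0\}$. By parametric transversality, the following holds almost surely for every $E$. At each nonzero point of $E$, the boundary functions that vanish have independent differentials along $E$. The case $|I|=1$ is $E=\mathbb R^p$. So each point lies on at most $p$ boundaries and in the closure of at most $2^p$ cells.

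**Step 2: a distinguished point.** The origin lies in a cell. For any other cell $U$, let $\theta^*\ne0$ minimize $\|\theta\|_\infty$ on $\overline U$. It lies on the boundary of $U$. Let $Q_1,\dots,Q_m$, with $m\ge1$, be the polynomials that vanish there. Near $\theta^*$ the corresponding functions are part of a coordinate system, and $U$ contains one of their orthants. Hence $\theta^*$ is a local minimizer of $\|\theta\|_\infty$ on their common zero set.

Let $I$ and $\sigma$ record the coordinates of $\theta^*$ of maximal modulus and their signs. Put $q=p-|I|+1$. Let $x$ be the $\sigma$-signed sum of the columns of $X$ in $I$, and let $Y$ consist of the other $q-1$ columns. On $E$ near $\theta^*$,

$$\|\theta\|_\infty=t,\qquad X\theta=tx+Y\theta_{I^c}=t(x+Ys),\qquad s\in[-1,1]^{q-1}.$$

The vector $x$ is $(\kappa,pR)$-smooth and independent of $Y$.

Let $G(w)$ be the $m\times N$ Jacobian of $(Q_1,\dots,Q_m)\circ\omega$, written in terms of $w=\omega(y)$. Its entries are $w_i\partial_iQ_l$ or $\partial_iQ_l$, so they have coordinate degree $d$. At $\theta^*$, Step 1 gives $\operatorname{rank}G[x,Y]=m$, so $m\le q$. If $GY$ had rank $m$, the implicit function theorem would let $t$ decrease along the common zero set. Hence $\operatorname{rank}GY=m-1$.

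**Step 3: equations free of $x$.** Choose an $(m-1)\times(m-1)$ minor $\delta(w)$ of $GY$ that is nonzero at $\theta^*$, with $\delta=1$ if $m=1$. Let $Y_0$ be the columns of $Y$ that it uses. For each of the other $q-m$ columns $Y^j$, put

$$D_j(w)=\det\big(G(w)[Y_0,Y^j]\big).$$

These polynomials vanish at $\theta^*$ and have coordinate degree $pd$. Together with $Q_1,\dots,Q_m$ they form a system of $q$ equations that depends on $X$ only through $Y$.

Expanding along the last column gives $D_j=\langle G^\top\lambda,Y^j\rangle$, where the cofactor vector $\lambda$ has $\pm\delta$ as one entry. Fix $Y_0$. On the manifold $\{Q_1=\dots=Q_m=0,\ \delta\ne0\}$, the matrix $G$ has rank $m$, so $G^\top\lambda\ne0$. Thus $(D_j)_j$ is a submersion in the columns $Y^j$. By parametric transversality, for almost every $Y$, the full system has Jacobian rank $q$ at all its zeros with $\delta\ne0$. Consequently $X\theta^*$ lies in the set $W$ of this system.

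Condition on $Y$ and apply Proposition 4 with $pd$ and $p\phi$ in place of $d$ and $\phi$. There are at most $3^p$ choices of $(I,\sigma)$, at most $p(2K)^p$ subfamilies, and at most $p2^p$ minors. Each point serves at most $2^p$ cells. Since $\phi^q\le(2\phi)^p$, the total obeys (7). $\square$

## E Polynomial Dependence on the Parameter

*Proof of Theorem 6.* Take $R=1$ and $\eta=1/(8p^2N\phi)$. Let $U=I_p+Z$, where $Z$ has iid $\operatorname{Unif}[-\eta,\eta]$ entries independent of $X$. Then $\|Z\|\le p\eta\le1/(4pN)$. So $U$ is invertible, and

$$|\det U|^{-N}\le(1-p\eta)^{-pN}\le4/3.$$

The substitution $\theta=U\theta'$ preserves nondegenerate solutions, cells and sign vectors. Let $\widetilde X$ be the $(p+N)\times p$ matrix with $U$ above $XU$. Then $h_j(U\theta')=P_j(\omega(\widetilde X\theta'))$ for a feature map with $p$ linear coordinates.

Let $f_{ij}$ be the density of $X_{ij}$, and put $f_{ij}^+(z)=\sup_{|h|\le p\eta}f_{ij}(z+h)$. The superlevel sets of $f_{ij}$ are intervals, so

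$$1\le\int f_{ij}^+\le1+2p\eta\phi=1+\frac1{4pN}.$$

Corresponding entries of $XU$ and $X$ differ by at most $p\eta$. Given $U$, the density of $XU$ is therefore at most $\frac43\prod f_{ij}^+$. Normalizing the $Np$ factors costs at most $e^{1/4}$. Hence the law of $\widetilde X$ is at most twice a $(4p^2N\phi,2)$-smooth law.

Apply Theorem 5 to that law, with $N+p\le2pN$ rows and with $8p^2N\phi$ in place of $\phi$. This gives the extra factor $N^p$ and changes only the constant $C$ otherwise. $\square$

## F Matching Lower Bounds

### F.1 From records to roots

Let $c\in\mathbb R^m$ have independent coordinates with densities. Order $\{0,1\}^m$ by $r(a)=\sum_ia_i2^{i-1}$, and consider the records of $\langle a,c\rangle$. With independent uniform signs $\sigma_a$, put

$$P_\Lambda(w)=\sum_a\sigma_a\exp\big(-\Lambda^{r(a)+1}\big)w^a.$$

Let $a$ be a record, and evaluate $P_\Lambda(e^{tc})$ at $t=\Lambda^{r(a)+3/2}$. As $\Lambda\to\infty$, the term $a$ exceeds the sum of the moduli of all the others. Earlier terms have smaller frequency, and later terms have coefficients at most $\exp(-t\sqrt\Lambda)$. So for large $\Lambda$, each pair of consecutive records with opposite signs gives its own positive root. By Fatou's lemma,

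$$\liminf_{\Lambda\to\infty}\mathbb E\,\#\{t>0:P_\Lambda(e^{tc})=0\}\ge\tfrac12\,\mathbb E[\#\text{records}-1].\tag{15}$$

These roots are almost surely simple. A nonzero multi-affine polynomial is squarefree, so its singular zeros have dimension at most $m-2$ and sweep a null set under $(y,t)\mapsto y/t$. On the regular part, a multiple root makes $c$ a critical value of this map, and Sard's theorem applies.

### F.2 Counting records

For $u>0$, let $G_k(u)$ count the records among the first $2^k$ vectors whose value is less than $u$ below the maximum over those vectors. Thus $G_0=1$. The second half of these vectors is the first half with values shifted by $c_k$. If $c_k<0$, it contains no record. If $c_k>0$, it contains exactly $G_{k-1}(c_k)$ records, and the maximum rises by $c_k$. Therefore

$$G_k(u)=\begin{cases}G_{k-1}(c_k)+G_{k-1}(u-c_k),&0<c_k<u,\\G_{k-1}(u),&\text{otherwise.}\end{cases}\tag{16}$$

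Suppose $\mathbb P\{0<c_i<u\}\ge\beta u$ for all $i\le k$ and $u\le u_0$. Induction in (16) gives

$$\mathbb E\,G_k(u)\ge1+k\beta u,\qquad0<u\le u_0.\tag{17}$$

*Proof of Theorem 7(a).* First let the $c_k$ be iid, symmetric and unimodal. Choose $u_0$ with $\mathbb P\{c_k\ge u_0\}=1/4$. Then (17) holds with $\beta=1/(4u_0)$. Step $k$ creates at least $\frac14\mathbb E\,G_{k-1}(u_0)\ge(k+3)/16$ records in expectation. The right side of (15) is thus at least $m(m+7)/64$.

Now let $m=\lfloor N/p\rfloor$, and take $p$ disjoint blocks of $m$ rows. On the first block use $P_\Lambda$. On each other block use $\prod_i(w_i-1)$. Almost surely, every $p$ rows of $X$ are linearly independent. The last $p-1$ equations then cut out $m^{p-1}$ distinct lines through the origin. At a nonzero point of such a line, exactly one factor of each product vanishes, and the $p-1$ gradients span the orthogonal complement of the line.

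Condition on the rows outside the first block, and let $v$ be a unit vector along one line. The variables $c_i=\langle X_i,v\rangle$ in the first block are iid, symmetric and log-concave, hence unimodal. Each simple positive root of $P_\Lambda(e^{tc})$ is a nondegenerate solution of the system. Sum (15) over the lines and apply Fatou's lemma once more. For large $\Lambda$, the expected count exceeds $m^{p+1}/64$. Some deterministic choice of signs does at least as well. $\square$

*Proof of Theorem 7(b).* Put $m=\lfloor N/3\rfloor$, $J=\lfloor\log_2\phi\rfloor-1$, and $u_j=(2^{j+1}-1)/\phi$. We use $2m+J\le N$ coordinates, each uniform on an interval of length $1/\phi$ inside $[0,1]$.

The first $m$ are uniform on $[0,1/\phi]$. By (17), $\mathbb E\,G_m(u_0)>m$.

For $j=0,\dots,J-1$, the next coordinate is uniform on $[u_j,u_j+1/\phi]$. Since $u_{j+1}=2u_j+1/\phi$, equation (16) gives $G_{m+j+1}(u_{j+1})\ge2G_{m+j}(u_j)$. Hence $\mathbb E\,G_{m+J}(u_J)>2^Jm>\phi m/4$.

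The last $m$ are uniform on $[u_J,u_J+1/\phi]$. Each leaves the count at $u_J$ unchanged and creates at least that many records. The expected number of records after the first therefore exceeds $\phi m^2/4$. Apply (15) to these $2m+J$ coordinates, and fix $\Lambda$ and the signs. $\square$

## G Extreme Solutions and Dispersion

*Proof of Corollary 8.* If $A$ has affine dimension below $p$, then $|A|\le(d+1)^p$. Otherwise, the points $X^\top a$ are almost surely distinct and affinely span $\mathbb R^p$.

An extreme solution stays extreme under small changes of $\ell$. By Fatou's lemma, we may add small independent continuous noise to $\ell$. The upper hull of the points $(X^\top a,\ell(a))$ is then almost surely simplicial. Each extreme solution is a vertex of an upper facet $\{a_0,\dots,a_p\}$. Each upper facet is the set of maximizers at a point $\theta^*$, and distinct facets have distinct points.

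Let $g_{ja}$ be independent standard Gaussians, and put

$$P_j(w)=\sum_{a\in A}g_{ja}e^{\Lambda\ell(a)}w^a,\qquad j=1,\dots,p.$$

Substitute $\theta=\Lambda\theta^*+u$ and divide by the common exponential weight of $a_0,\dots,a_p$. As $\Lambda\to\infty$, the system converges in $C^1$ on compact sets to

$$\sum_{i=0}^pg_{ja_i}e^{\langle X^\top a_i,u\rangle}=0,\qquad j=1,\dots,p.$$

By sign symmetry, the kernel of $(g_{ja_i})$ is spanned by a positive vector with probability $2^{-p}$. In that event the limit system has a nondegenerate solution, because the points $X^\top a_i$ are affinely independent. This solution persists for large $\Lambda$, and different facets give different solutions.

Theorem 5(a), applied conditionally on $g$ and $\ell$, and Fatou's lemma bound the expected number of upper facets by $2^p$ times (6). Each facet has $p+1$ vertices. $\square$

*Proof of Corollary 10.* Let $I_t(\theta,\theta')$ indicate that the sign vectors of round $t$ differ at $\theta$ and $\theta'$. A Lipschitz violation forces $I_t=1$.

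Fix a round and a pair in $\Theta$ at distance at most $\epsilon$. Put $y=X\theta$ and $y'=X\theta'$. Then $|y_i-y_i'|\le R\sqrt p\,\epsilon$, and $y_i$ has density at most $\kappa/\rho$. Change $y$ into $y'$ one coordinate at a time. At step $i$, condition on the other rows of $X$. Each boundary function is then either identically zero in coordinate $i$ or has at most $d$ zeros in it. Its sign can change only if $y_i$ is within $R\sqrt p\,\epsilon$ of one of these zeros. Hence

$$\mathbb E\,I_t(\theta,\theta')\le2\sqrt p\,KNd\phi\,\epsilon/\rho.$$

Let $S$ be the number of joint sign vectors of all $KT$ boundaries. Theorem 5(b), applied to the stacked matrix with $NT$ rows, gives $\log\mathbb ES\le Cp\log\Xi$. As the pair varies, $(I_1,\dots,I_T)$ takes at most $S^2$ values. Symmetrization for independent rounds, Massart's finite-class inequality and Jensen's inequality give

$$\mathbb E\sup\sum_tI_t\le\sup\sum_t\mathbb EI_t+4\sqrt{T\log\mathbb ES},$$

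where the suprema range over pairs in $\Theta$ at distance at most $\epsilon$. This proves (9). The regret bound follows from (8) with

$$r=\min\Big\{r_0,\ \frac{\rho}{\sqrt p\,KNd\phi T},\ \frac1{LT}\Big\}.\qquad\square$$
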